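# Zero-Lag Covariance Tracking on Lie Groups: A Short Proof with a Sharp Stability Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

Li's K-GMRF tracker follows a rotating covariance matrix by a damped second-order iteration on an isospectral orbit. Its central theorem asserts local exponential convergence to zero error under constant rotation. **We give a one-page, self-contained proof that works in every dimension.** In the frame of the target the error obeys a time-independent map, and one inner product shows that its Jacobian is stable. For $d=2$ we obtain Li's entire stability domain. For $d\ge3$ we obtain an explicit value for the shrinkage factor that Li leaves unspecified, and this value is optimal for the natural inertia. Like Li's proof, ours concerns the update that damps the velocity error. For the algorithm as printed, which damps the velocity itself, the conclusion is false, but a one-line change restores it. The same contraction yields the lag of first-order methods and a corrected time-averaged risk bound.

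## 1. Introduction

A covariance matrix with fixed eigenvalues and turning eigenvectors moves on an orbit of $\mathrm{SO}(d)$. Li [1] tracks such a matrix by letting each observation exert a torque on an angular velocity. The main result, Theorem 2 of [1], states that this tracker locks onto a uniformly rotating target when the step size $\eta$ and the damping $\gamma$ lie in

$$\mathcal D=\{(\eta,\gamma):\ 0<\gamma<2,\quad 0<\eta\kappa_{\max}<2(2-\gamma)\},$$

where $\kappa_{\max}$ is the largest stiffness.

The argument in [1] combines a strong convexity lemma, a Baker–Campbell–Hausdorff (BCH) expansion, a reduction to scalar modes and the Schur test. It treats a time-dependent operator as constant, and it omits first-order terms that are present when $d\ge3$. Corollary 1 of [1] adds that for $d\ge3$ the domain shrinks by a factor depending on the target velocity $\Omega^*$. That factor is not computed.

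We work in the frame of the target, where the error map is exactly autonomous. We then locate the eigenvalues of its Jacobian without separating modes.

**Contributions.**

- **A short proof.** Theorem 1 treats all dimensions at once. It uses only the derivative of the matrix exponential and elementary linear algebra. None of the four ingredients above is needed, nor any lemma of [1].
- **The exact domain.** If $\vartheta=\|\mathrm{ad}_{\Omega^*}\|_{\rm op}<\pi$, the shrinkage factor is $\frac\vartheta2\cot\frac\vartheta2$. It cannot be improved for the natural inertia (Theorem 4).
- **Consequences of the same argument.** We obtain a zero-lag tracker that does not know $\Omega^*$ (Corollary 1), the lag bound (Theorem 2) and the risk bound (Theorem 3).

**Positioning.** Read in isolation, Theorem 2 of [1] is false. It needs three qualifications, each of which is made elsewhere in [1].

1. Damping acts on $\Omega_t-\Omega^*$, as in Li's appendix proof.
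2. The initial error is small, as in the appendix statement.
3. The domain shrinks for $d\ge3$, as in Li's Corollary 1.

We prove the theorem with these qualifications and no others. Theorem 2, Remark 1 and Theorem 4 show, respectively, that none can be dropped. The whole proof of the main theorem is Appendix A.1.

## 2. Related Work

**Momentum methods.** Polyak [2] analyzed the heavy-ball method through the spectral radius of its linearization, and $\mathcal D$ is the classical stability region of that method. For complex spectra, the convergence regions of two-step iterations are ellipses [3, 4]. Our comparison of real and imaginary parts is a form of this ellipse argument. Tao and Ohsawa [5] and Kong and Tao [6] study momentum on Lie groups for a fixed objective, whereas our objective rotates.

**Rotating mechanical systems.** Passing to a rotating frame is standard in mechanics. So is pairing a quadratic eigenvalue problem with its own eigenvector; see Tisseur and Meerbergen [7]. We borrow both devices. Our guide was the Kelvin–Tait–Chetaev principle that gyroscopic forces do not destabilize a damped system with positive stiffness (see [8] for background). In discrete time the step size must also be restricted, and we compute the restriction.

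**Tracking without lag.** Exact tracking requires an internal model of the target's motion [9, 10], which explains why damping the velocity itself produces lag. The remedy in Corollary 1 is the alpha–beta filter [11] written on the group, in the spirit of complementary attitude filters [12]. We claim only its stability analysis in the present setting. For the zero-lag theorem itself, we know of no earlier argument besides Li's.

## 3. The Kinetic Tracker

### 3.1. Geometric Setup

Write $Q\cdot X=QXQ^\top$, and let $|\cdot|$ be the Frobenius norm.

**Definition 1 (Orbit).** Fix $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1>\dots>\lambda_d>0$, and put $\mathcal O_\Lambda=\mathrm{SO}(d)\cdot\Lambda$. Let $d_{\mathcal O}$ be the distance induced by the Frobenius metric on $\mathrm{SO}(d)$.

Since $[x,\Lambda]_{ij}=(\lambda_j-\lambda_i)x_{ij}$, the map $x\mapsto e^x\cdot\Lambda$ is a chart near $0\in\mathfrak{so}(d)$. For small $x$ we have $d_{\mathcal O}(e^x\cdot\Lambda,\Lambda)=|x|$.

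**Definition 2 (Force and Stiffness).** Fix weights $w_{ij}=w_{ji}>0$ for $i\ne j$. For $M=U\cdot\Lambda$ and symmetric $C$, define $F(M,C)\in\mathfrak{so}(d)$ by

$$\big(U^\top F(M,C)\,U\big)_{ij}=w_{ij}\,\big(U^\top[C,M]\,U\big)_{ij}.$$

Put $\kappa_{ij}=w_{ij}(\lambda_i-\lambda_j)^2$ and $\kappa_{\max}=\max\kappa_{ij}$. Define the operator $H$ on $\mathfrak{so}(d)$ by $(Hx)_{ij}=\kappa_{ij}x_{ij}$.

In the notation of [1], $F=\mathcal I_M^{-1}\tau$ and $H=\mathcal I^{-1}\mathcal K$. Li's Algorithm 1 has $w_{ij}=1/((\lambda_i-\lambda_j)^2+\epsilon)$, because the whitening factors cancel. The unwhitened torque in Li's appendix only changes the weights. The *natural inertia* of [1, Theorem 1] is the case $\epsilon=0$. It has $H=I$, and we write $F_0$ for its force.

The force does not depend on the signs of the columns of $U$. It is smooth, is linear in $C$, vanishes when $[C,M]=0$, and satisfies

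$$F(Q\cdot M,Q\cdot C)=Q\cdot F(M,C).\tag{1}$$

**Definition 3 (Shrinkage Factor).** For $W\in\mathfrak{so}(d)$, the operator $\mathrm{ad}_W=[W,\cdot\,]$ on $\mathfrak{so}(d)$ is skew-adjoint. Put

$$\chi(W)=\min\Big\{\tfrac\theta2\cot\tfrac\theta2:\ i\theta\text{ is an eigenvalue of }\mathrm{ad}_W\Big\}.$$

The expression is read as $1$ at $\theta=0$ and as $-\infty$ at the other multiples of $2\pi$.

For $d=2$ we always have $\chi=1$. If $\vartheta=\|\mathrm{ad}_W\|_{\rm op}<\pi$, then $\chi=\frac\vartheta2\cot\frac\vartheta2=1-\vartheta^2/12+O(\vartheta^4)$. For $d=3$, $\vartheta$ is the angle turned per step.

### 3.2. Kick-Drift Iteration

The target moves by $M^*_{t+1}=e^{\Omega_t^*}\cdot M_t^*$ and is observed as $C_t$. The iteration analyzed in the appendix of [1] is

$$\Omega_{t+1}=\Omega_t-\gamma(\Omega_t-\Omega_t^*)+\eta F(M_t,C_t),\qquad M_{t+1}=e^{\Omega_{t+1}}\cdot M_t.\tag{2}$$

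We measure its error by

$$E_t=d_{\mathcal O}(M_t,M_t^*)+|\Omega_t-\Omega_t^*|.$$

### 3.3. Zero Error under Constant Rotation

Throughout this subsection, $C_t=M_t^*$ and $\Omega_t^*\equiv\Omega^*$.

**Theorem 1 (Zero-Lag Tracking).** *Let $d\ge2$, and suppose that*

$$0<\gamma<2,\qquad 0<\eta\kappa_{\max}<2(2-\gamma)\,\chi(\Omega^*).\tag{3}$$

*Then the linearized error dynamics of (2), in the frame of the target, has spectral radius $\rho<1$. For each $q\in(\rho,1)$ there are $\delta,K>0$ such that*

$$E_0\le\delta\quad\Longrightarrow\quad E_t\le Kq^tE_0\quad\text{for all }t\ge0.\tag{4}$$

*In particular, the target trajectory is Lyapunov stable, and $d_{\mathcal O}(M_t,M_t^*)\to0$ whenever $E_0\le\delta$.*

*Proof.* See Appendix A.1. ∎

For $d=2$, condition (3) is exactly $(\eta,\gamma)\in\mathcal D$, at every target speed. For $d\ge3$, each point of $\mathcal D$ satisfies (3) once the target is slow enough.

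Iteration (2) uses the true velocity. Moving the damping from the velocity to the position removes this dependence.

**Corollary 1 (Unknown Velocity).** *Theorem 1 also holds, under the same condition (3), for*

$$\Omega_{t+1}=\Omega_t+\eta F(M_t,C_t),\qquad M_{t+1}=\big(e^{\Omega_{t+1}}e^{\gamma F_0(M_t,C_t)}\big)\cdot M_t.$$

*Proof.* One sign changes in the proof of Theorem 1. See Appendix A.2. ∎

**Theorem 2 (Lag under Absolute Damping).** *Let $(\eta,\gamma)\in\mathcal D$. Replace the first equation of (2) by the kick printed in [1, Algorithm 1],*

$$\Omega_{t+1}=(1-\gamma)\Omega_t+\eta F(M_t,C_t).$$

*(i) If $M_1^*\ne M_0^*$, then no initial state gives $d_{\mathcal O}(M_t,M_t^*)\to0$.*

*(ii) If $|\Omega^*|$ and $E_0$ are small enough, then*

$$\lim_{t\to\infty}d_{\mathcal O}(M_t,M_t^*)\ge\frac{\gamma|\Omega^*|}{2\eta\kappa_{\max}}.$$

*Proof.* See Appendix A.3. ∎

The case $\gamma=1$ is the first-order method $M_{t+1}=e^{\eta F(M_t,C_t)}\cdot M_t$. There $\eta\kappa_{\max}<2$, so (ii) gives the lag $|\Omega^*|/4$ of [1, Theorem 3] for slow targets. Some speed limit is unavoidable, because the orbit has finite diameter.

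### 3.4. Tracking Error under Noise

Now let $mC_t\sim\mathcal W_d(m,M_t^*+\sigma^2I)$ be Wishart. Let the target velocities be deterministic, with total variation $V_\Omega=\sum_{t=0}^{T-1}|\Omega_{t+1}^*-\Omega_t^*|$.

**Theorem 3 (Time-Averaged Risk).** *Suppose that all $\Omega_t^*$ lie in a compact, conjugation-invariant set $\mathcal S\subset\mathfrak{so}(d)$ on which (3) holds. For $d=2$ compactness is not needed. There are $\delta,K>0$, depending only on $\Lambda,w,\sigma,\eta,\gamma,\mathcal S$, such that iteration (2) satisfies*

$$\frac1T\,\mathbb E\sum_{t=1}^{\min(T,\zeta)}d_{\mathcal O}(M_t,M_t^*)^2\le K\Big(\frac1m+\frac{V_\Omega}T+\frac{E_0^2}T\Big),\qquad \zeta=\inf\{t\ge0:E_t>\delta\}.$$

*Proof.* We sum the contraction behind Theorem 1 over time. See Appendix B. ∎

Li's proof of [1, Theorem 5] assumes that the iterates never leave a small neighborhood. Stopping at $\zeta$ replaces that assumption. The constants in [1] may depend on $(\Lambda,\sigma,\eta,\gamma)$, so our first two terms have the form claimed there. The transient term in [1] carries an extra factor that decays exponentially in $T$, and this factor must be removed (Remark 2).

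### 3.5. Optimality for Noncommutative Rotations

**Theorem 4 (Sharpness).** *In the setting of Section 3.3, suppose that $H=\kappa I$, as for the natural inertia. Let $\eta>0$ and $0<\gamma<2$. If iteration (2) satisfies (4) for some $q<1$ and $\delta,K>0$, then (3) holds.*

*Proof.* We reverse the eigenvalue argument. See Appendix A.4. ∎

For $d\ge3$ the center of $\mathfrak{so}(d)$ is trivial, so every small nonzero $\Omega^*$ has $\chi<1$ and part of $\mathcal D$ is lost. For example, take $d=3$, $H=I$, $\gamma=1$ and a quarter turn per step. Then $\mathcal D$ allows $0<\eta<2$, but (4) holds only for $\eta<\pi/2$.

## 4. Conclusion

Zero-lag tracking follows from a change of frame and one scalar identity. The identity also shows how much of the planar stability domain survives in higher dimension.

**Limitations.** The convergence and risk bounds are local. For unequal $\kappa_{ij}$ we prove only that (3) is sufficient. We do not address the minimax claim or the experiments of [1].

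**Future work.** It remains to find the exact domain for unequal $\kappa_{ij}$ and to control the noisy iteration after the exit time $\zeta$.

## A. Deterministic Analysis

### A.1. Proof of Theorem 1 (Zero-Lag Tracking)

By (1) we may conjugate everything by a fixed rotation and assume that $M_0^*=\Lambda$. Put $W=\Omega^*$, $L=\mathrm{ad}_W$ and $\beta=1-\gamma\in(-1,1)$.

**Step 1: Rotate with the target.** Let $N_t=e^{-tW}\cdot M_t$ and $v_t=e^{-tW}\cdot(\Omega_t-W)$. By (1), iteration (2) becomes the time-independent smooth map $\Phi_W:(N,v)\mapsto(N',v')$ given by

$$e^Lv'=\beta v+\eta F(N,\Lambda),\qquad N'=\big(e^{W+v'}e^{-W}\big)\cdot N.\tag{5}$$

Use coordinates $y=(x,v)$ with $N=e^x\cdot\Lambda$. Then $\Phi_W(0)=0$, and the error is $E=|x|+|v|$. Definition 2 and the derivative of the exponential give

$$F(e^x\cdot\Lambda,\Lambda)=e^x\cdot F(\Lambda,e^{-x}\cdot\Lambda)=-Hx+O(|x|^2),$$

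$$e^{W+v}e^{-W}=I+Jv+O(|v|^2),\qquad J=\int_0^1e^{sL}\,ds.$$

So the Jacobian $A=D\Phi_W(0)$ is given by

$$e^Lv'=\beta v-\eta Hx,\qquad x'=x+Jv'.\tag{6}$$

**Step 2: Pair with an eigenvector.** Complexify $\mathfrak{so}(d)$, and let $\dagger$ denote the adjoint. On the $i\theta$-eigenspace of $L$, the operator $J$ acts as $(e^{i\theta}-1)/(i\theta)$, which is nonzero because $\chi>0$. On the same space $B=e^LJ^{-1}$ acts as $\frac\theta2\cot\frac\theta2+i\frac\theta2$, and $J^{-1}$ acts as the conjugate number. (All three equal $1$ at $\theta=0$.) These eigenspaces are orthogonal, so

$$J^{-1}=B^\dagger,\qquad \mathrm{Re}\,\langle x,Bx\rangle\ge\chi|x|^2.$$

Suppose that $A$ has an eigenvector $(x,v)$ with eigenvalue $z=re^{i\varphi}$, where $r\ge1$. The second equation of (6) gives $v=(1-z^{-1})B^\dagger x$, so we may normalize $|x|=1$. The first equation then reads

$$(zB+\beta z^{-1}B^\dagger)\,x=(B+\beta B^\dagger-\eta H)\,x.\tag{7}$$

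Put $b=\langle x,Bx\rangle$, $h=\langle x,Hx\rangle$ and $c=e^{i\varphi}b$. Pairing (7) with $x$ gives $rc+\beta\bar c/r=b+\beta\bar b-\eta h$, that is,

$$\Big(r+\frac\beta r\Big)\mathrm{Re}\,c=(1+\beta)\,\mathrm{Re}\,b-\eta h,\qquad \Big(r-\frac\beta r\Big)\mathrm{Im}\,c=(1-\beta)\,\mathrm{Im}\,b.\tag{8}$$

Since $r\ge1$ and $|\beta|<1$, we have $r\pm\beta/r\ge1\pm\beta>0$. Since $0<h\le\kappa_{\max}$ and $\mathrm{Re}\,b\ge\chi$, condition (3) gives $0<\eta h<2(1+\beta)\,\mathrm{Re}\,b$. Hence (8) forces

$$|\mathrm{Re}\,c|<\mathrm{Re}\,b,\qquad|\mathrm{Im}\,c|\le|\mathrm{Im}\,b|.$$

This contradicts $|c|=|b|$. Therefore $\rho=\rho(A)<1$.

**Step 3: Return to the nonlinear map.** Fix $\rho<p<q<1$. The norm defined by

$$\|y\|_W^2=\sum_{k\ge0}p^{-2k}|A^ky|^2\tag{9}$$

satisfies $\|Ay\|_W\le p\|y\|_W$. Since $D\Phi_W$ is continuous, $\Phi_W$ is a $q$-contraction in this norm on a small ball around its fixed point $0$. Equivalence of norms gives (4). ∎

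**Remark 1 (Locality Is Necessary).** Let $N$ be $\Lambda$ with two diagonal entries exchanged. Then $N\in\mathcal O_\Lambda$ and $F(N,\Lambda)=0$, so $(N,0)$ is a fixed point of (5) with nonzero error.

### A.2. Proof of Corollary 1 (Unknown Velocity)

In the same frame the iteration is

$$e^Lv'=v+\eta F(N,\Lambda),\qquad N'=\big(e^{W+v'}e^{-W}e^{\gamma F_0(N,\Lambda)}\big)\cdot N.$$

Its Jacobian is $e^Lv'=v-\eta Hx$, $x'=\beta x+Jv'$. An eigenvector with eigenvalue $z\neq0$ now has $v=(1-\beta z^{-1})B^\dagger x$, and the right side of (7) becomes $(B^\dagger+\beta B-\eta H)x$. The only effect on (8) is to change the sign of $\mathrm{Im}\,b$. The rest of Steps 2 and 3 is unchanged. ∎

### A.3. Proof of Theorem 2 (Lag under Absolute Damping)

**(i)** Suppose that $d_{\mathcal O}(M_t,M_t^*)\to0$. Then $F(M_t,M_t^*)\to0$. As $|\beta|<1$, it follows that $\Omega_t\to0$, and so $d_{\mathcal O}(M_t,M_{t+1})\to0$. But $d_{\mathcal O}(M_t^*,M_{t+1}^*)$ is a positive constant, which contradicts the triangle inequality.

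**(ii)** In the rotating frame the iteration is a map $\Psi_W$, obtained from (5) by replacing $\beta v$ with $\beta v-\gamma W$. It is smooth in $(y,W)$, and $\Psi_0=\Phi_0$.

Since $\chi(0)=1$, Step 3 applies at $W=0$. By continuity there is a fixed closed $\|\cdot\|_0$-ball on which $\Psi_W$ is $q$-Lipschitz for all small $W$. As $\Psi_W(0)=O(|W|)$, this ball is mapped into itself for small $W$. All orbits in it therefore converge to a fixed point $(x,v)=O(|W|)$.

Expanding the fixed-point equations gives $v=O(|W|^2)$ and

$$\eta Hx=-\gamma W+O(|W|^2).$$

Thus $\eta\kappa_{\max}|x|\ge\gamma|W|/2$ for small $W$, and $|x|$ is the limiting distance. ∎

### A.4. Proof of Theorem 4 (Sharpness)

Differentiating the iterates of $\Phi_W$ at $0$ shows that (4) implies $\|A^t\|=O(q^t)$, and hence $\rho(A)<1$. We assume that (3) fails and find an eigenvalue of modulus at least $1$.

If $J$ is singular, choose $a\ne0$ orthogonal to its range. By (6), $A$ preserves the functional $(x,v)\mapsto\langle a,x\rangle$, so $1$ is an eigenvalue.

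Otherwise, let $x$ be a unit eigenvector of $L$ attaining $\chi$. Then $Bx=bx$ and $B^\dagger x=\bar bx$, with $b\ne0$ and $\mathrm{Re}\,b=\chi$. For $r\ge1$, define $c(r)$ by (8) with $h=\kappa$. Since (3) fails,

$$|c(1)|^2-|b|^2=\frac{\eta\kappa}{1+\beta}\Big(\frac{\eta\kappa}{1+\beta}-2\chi\Big)\ge0.$$

Also $c(r)\to0$ as $r\to\infty$, so $|c(r)|=|b|$ for some $r\ge1$. Then $z=rc(r)/b$ has modulus $r$ and satisfies (7). It is an eigenvalue of $A$, with eigenvector $(x,(1-z^{-1})B^\dagger x)$. ∎

## B. Stochastic Analysis: Proof of Theorem 3 (Time-Averaged Risk)

The constant $K$ may change from line to line.

**Step 1: Follow the target's frame.** Write $M_t^*=Q_t\cdot\Lambda$ with $Q_{t+1}=e^{\Omega_t^*}Q_t$, and put

$$W_t=Q_t^\top\cdot\Omega_t^*\in\mathcal S,\qquad y_t=\big(Q_t^\top\cdot M_t,\ Q_t^\top\cdot(\Omega_t-\Omega_t^*)\big),\qquad Z_t=Q_t^\top\cdot C_t-\Lambda-\sigma^2I.$$

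We also have $W_t=Q_{t+1}^\top\cdot\Omega_t^*$, so $\nu_t=|W_{t+1}-W_t|$ equals $|\Omega_{t+1}^*-\Omega_t^*|$. The matrix $Z_t$ is an average of $m$ independent centered matrices with a fixed square-integrable law, so $\mathbb E|Z_t|^2\le K/m$.

Because $F(N,I)=0$, the state $y_{t+1}$ arises from $y_t$ in two moves. First apply (5) with $W=W_t$ and with $F(N,\Lambda+Z_t)$ in place of $F(N,\Lambda)$. Then subtract $W_{t+1}-W_t$ from the velocity. The force is linear in the observation and $\exp$ is Lipschitz on $\mathfrak{so}(d)$, so the first move lands within $K|Z_t|$ of $\Phi_{W_t}(y_t)$.

**Step 2: Make the contraction uniform.** Let $A_W=D\Phi_W(0)$, and choose $\max_{W\in\mathcal S}\rho(A_W)<p<q<1$. The Gram matrix of the norm (9) is the unique solution of the linear equation $P=I+p^{-2}A_W^\top PA_W$. It is therefore smooth in $W$ near $\mathcal S$.

By compactness there is one small $R>0$ such that, for all $W\in\mathcal S$, the ball $\|y\|_W\le R$ lies in a fixed compact part of the chart and satisfies $\|\Phi_W(y)\|_W\le q\|y\|_W$. For $d=2$ the map $\Phi_W$ does not depend on $W$, so compactness is unnecessary.

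Define $g(y,W)=\min(\|y\|_W,R)$, extended by $R$ outside the chart. This function is bounded and Lipschitz in $(y,W)$, and hence so is $g^2$.

**Step 3: Sum over time.** Put $g_t=g(y_t,W_t)$, and choose $\delta$ so that $E_t\le\delta$ implies $g_t<R$. For $t<\zeta$, Steps 1 and 2 give

$$g_{t+1}^2\le(qg_t+K|Z_t|)^2+K\nu_t\le qg_t^2+\frac{K^2|Z_t|^2}{1-q}+K\nu_t,$$

where the second inequality is convexity of the square. Summing yields

$$(1-q)\sum_{t=1}^{\min(T,\zeta)}g_t^2\le g_0^2+K\sum_{t=0}^{T-1}\big(|Z_t|^2+\nu_t\big).$$

Finally, $g_0\le KE_0$, and $d_{\mathcal O}(M_t,M_t^*)\le Kg_t$ because the orbit is bounded. Take expectations and divide by $T$. ∎

**Remark 2 (The Transient Term).** Write $d_t=d_{\mathcal O}(M_t,M_t^*)$. For a static target, the bound printed in [1, Theorem 5] would imply

$$\mathbb E\,d_1^2\le KT/m+Kd_0^2\,\alpha^T$$

for some $\alpha<1$. Letting $m\to\infty$ and then $T\to\infty$ would make the noiseless tracker exact after one step. But $\Omega_0=\Omega^*=0$ gives $x_1=(I-\eta H)x_0+O(|x_0|^2)$, which is nonzero for suitable small $x_0$ whenever $\eta H\ne I$. Thus the order $1/T$ of the transient term cannot be improved.
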